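# The Likelihood Landscape of Flow-Based Nonlinear ICA: Hidden Convexity with Shared Variances, Spurious Minima Without

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for nonlinear ICA describe the global maximum of the likelihood. They do not say whether training can be trapped elsewhere, as Sorrenson et al. (2020) observed with their General Incompressible-flow Network (GIN). We study this question for flows with one latent Gaussian per class, given infinite data and unlimited capacity.

First, suppose the classes share their variance and the data dimension exceeds the number of classes by at least two. We prove that the loss, minimized over the flow, is a convex function of the squared distances between the class means. This holds for every labelled data density with finite second moments and entropy, with or without volume preservation. Every local minimum of this loss is therefore global. On data generated by the model, each one reveals the intrinsic dimension and the sources up to a rigid motion.

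Second, this fails for class-dependent variances, however many noise dimensions are available. If the classes form well-separated groups, each satisfying the usual rank condition, the number of spurious local minima is at least exponential in the number of groups. Some of them split a single source across several latent variables.

The convexity rests on a result in optimal transport which we also prove: the squared Wasserstein distance from any distribution with finite second moments to $N(0,G)$ is convex in $G$.

## 1 Introduction

Nonlinear independent component analysis (ICA) aims to recover the variables which generated a dataset. Khemakhem et al. (2020) showed that an observed condition, such as a class label, makes this possible with a generative model. Sorrenson et al. (2020) extended the result to an unknown number of sources and implemented it with a volume-preserving flow. Both results assume that optimization has succeeded.

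This assumption can fail. Sorrenson et al. report runs which stall with one true source spread over several latent dimensions, and they see the same splitting when the classes overlap too little. A small network or a small sample could be responsible. The traps could also belong to the likelihood itself, in which case neither more capacity nor more data would remove them.

We isolate the last possibility by taking the population loss and allowing all smooth flows. For fixed latent parameters, fitting the flow is then equivalent to a convex transport problem. For a fixed flow, fitting the parameters is elementary. The joint problem is not convex, and we find that its behaviour depends on whether the variances may change with the class.

Our contributions are:

- We prove a hidden convexity for shared variances, valid for arbitrary data densities with finite second moments and entropy. With $M$ classes in dimension $d\ge M+2$, the loss minimized over the flow has no spurious local minima.
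- We construct spurious local minima for class-dependent variances and well-separated groups of classes. They split and interchange sources, and lie behind barriers whose height does not shrink with the separation.
- We prove that the cost of optimal transport to a Gaussian is convex in its covariance, and give the analogue for projections of spheres which volume-preserving flows require.

## 2 Related Work

Identifiability from auxiliary variables was established by Hyvärinen & Morioka (2016) and Hyvärinen et al. (2019). It was carried over to likelihood-based models by Khemakhem et al. (2020), Li et al. (2020) and Sorrenson et al. (2020). More recent work asks how similar the representations of optimal or nearly optimal models must be (Nielsen et al., 2025; Nelson et al., 2026). Draxler et al. (2024) describe the best volume-preserving flow for a single standard normal latent distribution as a rearrangement of the data density. Our question concerns local optima, which these results do not address. Flows whose latent classes share a covariance are also used for classification (Izmailov et al., 2020; Ardizzone et al., 2020).

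In linear ICA, the absence of spurious optima for kurtosis is classical (Delfosse & Loubaton, 1995). Removing local minima by adding dimensions and passing to a Gram matrix is the idea of Burer & Monteiro (2005). There the objective is convex in the Gram matrix by construction. Here the convexity is the main thing to be proved.

Convexity of the squared Wasserstein distance in the covariance is known when both distributions are Gaussian (Bhatia et al., 2019). We are not aware of an earlier proof for a general second distribution. Our proof uses the $L^2$ method of Hörmander (1965), with Demailly's (1982) device of perturbing the metric near the boundary. Combining a Bochner identity with a hyperbolic quadratic form follows Shenfeld & van Handel (2019). The form of our estimate was suggested by the second-variation theory of multiple bubbles (Milman & Neeman, 2022), especially the stability of flat partitions (Milman & Xu, 2025).

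## 3 Theory

### 3.1 The Model and Its Landscape

We observe $X\in\mathbb R^d$, $d\ge2$, and a label $U\in\{1,\dots,M\}$ with probabilities $\pi_u>0$, where $M\geq2$. A *flow* is a smooth diffeomorphism $g$ of $\mathbb R^d$, written here from the data space to the latent space. We consider two types: *unrestricted* flows, and *incompressible* flows, for which $|\det Dg|=1$.

The latent distribution $q_\theta(\cdot|u)$ of class $u$ is

$$N(\mu_u,\sigma^2I)\quad\text{(shared variance)},\qquad\text{or}\qquad N\big(\mu_u,\operatorname{diag}(\sigma_{1u}^2,\dots,\sigma_{du}^2)\big)\quad\text{(class-dependent variances)}.$$

Here $\theta$ collects the means and variances. Any shared covariance matrix reduces to the first form by a volume-preserving linear map. GIN uses the second form with incompressible flows.

The population loss and its minimum over the flow are

$$L(g,\theta)=\sum_u\pi_u\,\mathrm{KL}\big(\operatorname{law}(g(X)\mid U=u)\,\big\|\,q_\theta(\cdot|u)\big),\qquad F(\theta)=\inf_gL(g,\theta).\tag{1}$$

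The infimum runs over all flows of the chosen type. Up to a constant, $L$ is the negative log-likelihood. At a local minimum of $F$, no flow at all can achieve a lower loss with nearby parameters.

### 3.2 Hidden Convexity with a Shared Variance

The first result makes no generative assumption.

**Theorem 1.** *Let $X$ have a density with finite second moments and finite differential entropy. Fit the shared-variance model, either with incompressible flows and $d\ge M+2$, or with unrestricted flows and $d\ge M-1$. Then:*

*(i) For each $\sigma$, $F(\mu,\sigma)$ is a convex function of the matrix $(|\mu_u-\mu_v|^2)_{u,v}$.*

*(ii) Every local minimum of $F$ is global.*

*(iii) For every $\delta>0$, every pair $(g,\theta)$ of finite loss is joined to a pair of loss at most $\inf F+\delta$ by a finite sequence of pairs. Consecutive flows differ by at most $\delta$ in $L^2(\operatorname{law}X)$, consecutive parameters differ by at most $\delta$, and the loss never exceeds $L(g,\theta)+\delta$.*

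When $d\geq 2(M-1)$, the way out of a poor solution $\mu$ is easy to describe. Place a better solution $\mu'$ in unused dimensions and follow $(\sqrt{1-t}\,\mu,\sqrt t\,\mu')$. By (i), the loss along this path lies below the linear interpolation of its end values.

If the model is correct, discovery of the intrinsic dimension no longer requires global optimization over $\theta$.

**Corollary 1.** *Let $X=f(Z,\varepsilon)$, where $f$ is a flow of the type being fitted, $Z\mid U=u\sim N(m_u,I_n)$, and $\varepsilon$ is independent standard Gaussian noise. Suppose the $m_u$ affinely span $\mathbb R^n$, and $d$ is as in Theorem 1.*

*At every local minimum $\theta$ of the shared-variance loss $F$, there is an isometric embedding $J:\mathbb R^n\to\mathbb R^d$ with $\mu_u/\sigma=J(m_u)$ for all $u$. If $L(g_k,\theta)\to F(\theta)$, the orthogonal projection of $g_k(X)/\sigma$ onto $J(\mathbb R^n)$ converges to $J(Z)$ in probability.*

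### 3.3 Split Variables with Class-Dependent Variances

The rotation left open by Corollary 1 cannot be resolved by a shared-variance model. Class-dependent variances resolve it, but they also create traps.

Let $X=f(Z,\varepsilon)$ as above, now with $Z_i\mid U=u\sim N(m_{iu},s_{iu}^2)$ independently for $i\le n$. Divide the classes into groups $C_1,\dots,C_r$, with $r\ge2$. To open gaps between the groups, fix distinct $t_1,\dots,t_r\in\mathbb R^n$ and add $\Delta t_b$ to all means in group $b$.

A group satisfies the *rank condition* of Khemakhem et al. (2020) if its vectors $(s_{iu}^{-2},\,m_{iu}s_{iu}^{-2})_{i\le n}$ affinely span $\mathbb R^{2n}$. This does not depend on $\Delta$. Fix a reference class in each group. To *standardize* a true or fitted coordinate within a group means to subtract its true or fitted mean in the reference class and divide by the corresponding standard deviation.

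**Theorem 2.** *The following hold for both types of flow.*

*(a) Let $n<d$, let each group satisfy the rank condition, and fit class-dependent variances. For each group choose an injection $j_b:\{1,\dots,n\}\to\{1,\dots,d\}$ and signs $\epsilon_{b1},\dots,\epsilon_{bn}$, with the choices not identical in all groups. There is $c>0$ such that for all large $\Delta$, $F$ has a local minimum $\theta_\Delta$ with these properties:*

- *$F(\theta_\Delta)>0=\min F$, and $F(\theta_\Delta)\to0$ as $\Delta\to\infty$.*
- *Every continuous path from $\theta_\Delta$ to a global minimum contains a point where $F\ge c$.*
- *If $L(g_\Delta,\theta_\Delta)\to0$, then on group $b$ the difference between the standardized coordinate $j_b(i)$ of $g_\Delta(X)$ and $\epsilon_{bi}$ times the standardized source $Z_i$ tends to zero in probability.*

*(b) Let $n=d$ and $s_{iu}=1$, take two groups with $d+1$ affinely independent means each, and fit a shared variance. For all large $\Delta$, $F$ has a local minimum with the first two properties.*

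When $j_1(i)\ne j_2(i)$, source $i$ is split: one latent variable describes it on the first group and another on the second. Using only injections into $\{1,\dots,n\}$ already gives $(2^nn!)^{r-1}-1$ spurious minima that are inequivalent under permutations and component-wise affine maps.

Part (b) has $M=2d+2$. The dimension required by Theorem 1 is therefore optimal up to a factor of about two.

### 3.4 Convexity of Transport in the Covariance

For a rotation-invariant random vector $Y\in\mathbb R^k$, a distribution $\rho$ on $\mathbb R^k$ and a positive semidefinite matrix $G$, define

$$S_\rho(G)=\sup\mathbb E\big[\xi\cdot G^{1/2}Y\big],\tag{2}$$

where the supremum is over all couplings of $\xi\sim\rho$ with $Y$.

**Theorem 3.** *$S_\rho$ is concave in each of the following cases:*

*(i) $Y$ has density proportional to $(1-|y|^2)_+^a$ with $a>0$, and $\rho$ has a finite first moment.*

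*(ii) $Y$ is standard Gaussian, and $\rho$ has a finite second moment.*

*In particular, in case (ii), $W_2^2(\rho,N(0,G))=\mathbb E|\xi|^2+\operatorname{tr}G-2S_\rho(G)$ is convex in $G$.*

The difficulty is that the optimal coupling adapts when $G$ changes, which pushes $S_\rho$ towards convexity. We show that this gain never exceeds what is lost to the curvature of the square root.

Case (i) includes projections of a uniform point on a sphere, and incompressible flows arise as the radius tends to infinity. Unrestricted flows arise from the far tail of one Gaussian coordinate in case (ii).

Theorem 3 is proved in Appendices A and B, Theorem 1 in Appendices C and D, and the remaining results in Appendix E.

## 4 Relation to Experiments

We report no new experiments. Sorrenson et al. (2020) show a failed reconstruction in which one latent variable carries a source on two clusters and a different variable carries it on the others. The minima of Theorem 2 have this structure. Their experiment does not meet our hypotheses, since its groups are too small and its mixing is not volume-preserving. The theorem nevertheless shows that such solutions can be stable with infinite data and unlimited capacity.

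For their EMNIST experiment, $d=784$ and $M=10$. The dimension condition of Theorem 1 holds easily, and tying the variances would remove all spurious local minima of $F$, whether or not handwriting follows the model.

## 5 Conclusion and Outlook

With a shared variance and enough dimensions, maximum likelihood over class-conditional flows reduces to a convex problem in $M(M-1)/2$ variables. Class-dependent variances identify individual sources, but can do so inconsistently in separate groups of classes, and the resulting solutions are true local minima.

Our results concern the population loss in function space. They give no convergence guarantee for gradient descent on the weights of a finite network. It also remains open whether class-dependent variances have spurious minima when all classes overlap strongly.

## References

- L. Ardizzone, R. Mackowiak, C. Rother, U. Köthe. Training normalizing flows with the information bottleneck for competitive generative classification. *NeurIPS*, 2020.
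- R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 2019.
- Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*, 2003.
- S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.
- F. de Gournay, J. Kahn, L. Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. *Numer. Math.*, 2019.
- N. Delfosse, P. Loubaton. Adaptive blind separation of independent sources: a deflation approach. *Signal Processing*, 1995.
- J.-P. Demailly. Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète. *Ann. Sci. ENS*, 1982.
- F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024.
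- L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 1965.
- A. Hyvärinen, H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.
- A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- P. Izmailov, P. Kirichenko, M. Finzi, A. G. Wilson. Semi-supervised learning with normalizing flows. *ICML*, 2020.
- I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- S. Li, B. Hooi, G. H. Lee. Identifying through flows for recovering latent representations. *ICLR*, 2020.
- E. Milman, J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 2022.
- E. Milman, B. Xu. Standard bubbles (and other Möbius-flat partitions) on model spaces are stable. Preprint, 2025.
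- W. Nelson, M. Fumero, T. Karaletsos, F. Locatello. Statistical and structural identifiability in representation learning. *ICLR*, 2026.
- B. Nielsen, E. Marconato, A. Dittadi, L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. *NeurIPS*, 2025.
- Y. Shenfeld, R. van Handel. Mixed volumes and the Bochner method. *Proc. AMS*, 2019.
- P. Sorrenson, C. Rother, U. Köthe. Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). *ICLR*, 2020.

# Supplementary Material

## A An Inequality for Divergence-Free Fields

Let $m$ be the density in Theorem 3(i). On the open unit ball put $\kappa=1/(a+1)$ and $\tau=\kappa(1-|y|^2)/2$. Then

$$\nabla\tau=-\kappa y,\qquad\nabla(\tau m)=-ym,\qquad\nabla(\tau^2m)=-(1+\kappa)\tau ym.\tag{3}$$

**Proposition 1.** *Let $\Psi:\mathbb R^k\to\mathbb R$ be convex and let $B$ be a symmetric matrix. Let $v$ be a smooth vector field with compact support in the open ball and $\operatorname{div}(mv)=0$. Then*

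$$2\int\nabla\Psi\cdot Bv\;m\;\le\;\int v^T(D^2\Psi)v\;m+\int\nabla\Psi\cdot B^2y\;m,\tag{4}$$

*where $D^2\Psi$ is the distributional Hessian.*

**Proof:** By mollification we may take $\Psi$ smooth. We replace it by $\Psi-\epsilon\log\tau$ and let $\epsilon\to0$ at the end. This is permitted because (4) is linear in $\Psi$, and its terms are finite for $-\log\tau$ when $a>0$. The Hessian is now

$$A=A_0+\frac{\epsilon\kappa}{\tau}I+\frac{\epsilon\kappa^2}{\tau^2}yy^T,\qquad A_0\succeq0\text{ bounded}.\tag{5}$$

For skew-symmetric matrix fields $\Omega$ and vector fields $w,w'$, define

$$(\delta\Omega)_i=-\frac1m\sum_j\partial_j(\tau m\Omega_{ij}),\qquad\|\Omega\|^2=\int\operatorname{tr}(A\Omega\Omega^T)\,\tau m,\qquad\langle w,w'\rangle=\int w^TAw'\,m.$$

The main task is to solve $\delta\Omega=v$ with $\|\Omega\|^2\le\langle v,v\rangle$. If $k=1$, then $v=0$ and $\Omega=0$ will do, so in Steps 1–4 we assume $k\ge2$.

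*Step 1: an identity.* Let $\Omega$ be smooth with compact support. In this step repeated indices are summed. Write $w=\delta\Omega=b-\tau e$, where $b=\Omega y$ and $e_i=\partial_j\Omega_{ij}$. Put

$$\mathcal I(\Omega)=\int A_{ir}\,\partial_l\Omega_{ij}\,\partial_j\Omega_{rl}\;\tau^2m.$$

We integrate by parts, first in $l$ and then in $j$, using (3). Derivatives of $A$ do not contribute, because $\partial_lA_{ir}$ is symmetric in all its indices and $\Omega$ is skew. This gives

$$\begin{aligned}\mathcal I(\Omega)&=(1+\kappa)\int A_{ir}\Omega_{ij}(\partial_jb_r-\Omega_{rj})\,\tau m-\int A_{ir}\Omega_{ij}\,\partial_je_r\;\tau^2m\\&=(1+\kappa)\big(\langle w,b\rangle-\|\Omega\|^2\big)+\langle\tau e,\tau e\rangle-(1+\kappa)\langle\tau e,b\rangle.\end{aligned}$$

Substituting $b=w+\tau e$ yields

$$(1+\kappa)\big(\langle\delta\Omega,\delta\Omega\rangle-\|\Omega\|^2\big)=\mathcal I(\Omega)+\kappa\langle\tau e,\tau e\rangle\ge\mathcal I(\Omega).\tag{6}$$

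*Step 2: a pointwise bound.* At a given point, use an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i>0$. Apart from the weight, the integrand of $\mathcal I$ is

$$\sum_{i,j,l}\lambda_i\,\partial_l\Omega_{ij}\,\partial_j\Omega_{il}.$$

Terms with a repeated index are nonnegative. For three distinct indices put $x_1=\partial_l\Omega_{ij}$, $x_2=\partial_i\Omega_{jl}$ and $x_3=\partial_j\Omega_{li}$. This triple contributes $-2P(0)$, where

$$P(t)=\lambda_i(x_1-t)(x_3-t)+\lambda_j(x_1-t)(x_2-t)+\lambda_l(x_2-t)(x_3-t).$$

The quadratic $P$ has positive leading coefficient and is nonpositive at the median of $x_1,x_2,x_3$. Its discriminant is therefore nonnegative, which means

$$-2P(0)\ge-\frac{\Gamma_{ijl}^2}{2(\lambda_i+\lambda_j+\lambda_l)},\qquad\Gamma_{ijl}=(\lambda_i+\lambda_j)x_1+(\lambda_j+\lambda_l)x_2+(\lambda_l+\lambda_i)x_3.\tag{7}$$

Let $\Theta=A\Omega+\Omega A$. Then

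$$\Gamma_{ijl}=\partial_l\Theta_{ij}+\partial_i\Theta_{jl}+\partial_j\Theta_{li},$$

since the derivatives of $A$ cancel in this cyclic sum. Thus $\Gamma$ is the exterior derivative of the two-form $\Theta$.

*Step 3: a solution with $\Gamma=0$.* By the Poincaré lemma with compact supports, there is a smooth, compactly supported $\Omega_0$ with $\delta\Omega_0=v$. Let $\mathcal K$ be the $\|\cdot\|$-closure of the smooth, compactly supported fields annihilated by $\delta$. Let $\Omega$ be the component of $\Omega_0$ orthogonal to $\mathcal K$. Then $\delta\Omega=v$ in distributions.

For any smooth, compactly supported, totally antisymmetric tensor $T$, the field $(\tau m)^{-1}\sum_l\partial_lT_{ijl}$ lies in $\mathcal K$. Orthogonality to all these fields says that $d\Theta=0$.

The system $\delta\Omega=v$, $d\Theta=0$ has smooth coefficients and an injective principal symbol. To see this, suppose $\zeta\ne0$, $\Omega\zeta=0$ and $\zeta\wedge\Theta=0$. Then $\Theta=\zeta\wedge\zeta'$ for some $\zeta'$, so

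$$2\operatorname{tr}(A\Omega\Omega^T)=\sum_{i,j}\Theta_{ij}\Omega_{ij}=0,$$

and hence $\Omega=0$. By interior elliptic regularity, our solution $\Omega$ is smooth in the open ball.

*Step 4: cutting off.* Let $\chi=\chi_0(\tau/s)$, where $\chi_0$ is smooth and nondecreasing, equals 0 on $[0,1]$ and equals 1 on $[2,\infty)$. Constants $C$ below do not depend on $s$.

In the eigenbasis of $A$ we have $|\partial_l\chi|\le C|y_l|/\tau$. By (5), $\lambda_l\ge\epsilon\kappa^2y_l^2/\tau^2$, so $(\partial_l\chi)^2\le C\lambda_l$. The last term of (5) has rank one, so all eigenvalues except the largest are at most $C/\tau$. Hence for $i\ne l$,

$$\tau(\partial_l\chi)^2\lambda_i\le C\tau\lambda_i\lambda_l\le C(\lambda_i+\lambda_l).\tag{8}$$

Put $E_s=\|\Omega\,1_{\{\tau\le2s\}}\|^2$, which tends to zero with $s$. Recall that $\operatorname{tr}(A\Omega\Omega^T)=\sum_{i<j}(\lambda_i+\lambda_j)\Omega_{ij}^2$. For small $s$,

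$$\delta(\chi\Omega)=v-\tau\Omega\nabla\chi,$$

and the two terms have disjoint supports. By (8), the squared norm of this field is at most $\langle v,v\rangle+CE_s$.

Since $d\Theta=0$, the quantity $\Gamma_{ijl}$ for $\chi\Omega$ is the cyclic sum of $(\lambda_i+\lambda_j)\Omega_{ij}\partial_l\chi$. Equations (7) and (8) then give $\mathcal I(\chi\Omega)\ge-CE_s$. We apply (6) to $\chi\Omega$ and let $s\to0$ to obtain

$$\|\Omega\|^2\le\langle v,v\rangle.\tag{9}$$

*Step 5: conclusion.* Integration by parts gives

$$N:=\int\operatorname{tr}(BAB)\,\tau m=\int\nabla\Psi\cdot B^2y\;m<\infty.$$

There is no boundary term, because $\tau m|\nabla\Psi|=O(\tau^a)$.

The functional $\Lambda(\Omega')=\int\operatorname{tr}(AB\Omega')\,\tau m$ is bounded in absolute value by $\sqrt N\,\|\Omega'\|$. On smooth, compactly supported fields it equals $\int\nabla\Psi\cdot B\,\delta\Omega'\;m$, so it vanishes on $\mathcal K$. By (9),

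$$2\int\nabla\Psi\cdot Bv\;m=2\Lambda(\Omega_0)=2\Lambda(\Omega)\le\|\Omega\|^2+N\le\langle v,v\rangle+N.\qquad\square$$

## B Proof of Concavity in the Covariance

We first prove Theorem 3(i) when $\rho$ has finitely many distinct atoms $\xi_i$, with masses $\rho_i>0$. Kantorovich duality states that

$$S_\rho(G)=\min_c\Big\{\mathbb E\,\Psi_c(G^{1/2}Y)+\sum_i\rho_ic_i\Big\},\qquad\Psi_c(y)=\max_i(\xi_i\cdot y-c_i).\tag{10}$$

A continuous function on an interval is concave if its upper second symmetric derivative is nonpositive everywhere. Since $S_\rho$ is continuous, it suffices to check this along lines through each $G\succ0$. Replacing $\xi_i$ by $G^{1/2}\xi_i$ and using the rotation invariance of $Y$, we may assume that the line is $I+2tB$, with $B$ symmetric.

*Cells and walls.* Let $c$ attain (10) at $G=I$, and write $\Psi=\Psi_c$. Cell $i$ is the part of the open ball where the $i$-th affine function is strictly largest. It is convex, and optimality of $c$ gives it probability $\rho_i$.

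Let $\Sigma_{ij}$ be the relatively open $(k-1)$-dimensional wall between cells $i$ and $j$, possibly empty. Put $\xi_{ij}=\xi_j-\xi_i$. The unit normal from $i$ to $j$ is $\xi_{ij}/|\xi_{ij}|$.

No three of the affine functions agree on a hyperplane. Otherwise one would be a convex combination of the other two, and its cell would be empty.

*An upper bound to second order.* Insert $c+tc'$ into (10), and use

$$(I+2tB)^{1/2}=I+tB-\tfrac12t^2B^2+O(t^3).$$

With $f_{ij}=(\xi_{ij}\cdot By-c'_j+c'_i)/|\xi_{ij}|$, we obtain

$$S_\rho(I+2tB)\le S_\rho(I)+t\int\nabla\Psi\cdot By\;m+\frac{t^2}2\Big(Q-\int\nabla\Psi\cdot B^2y\;m\Big)+o(t^2),\tag{11}$$

$$Q=\sum_{i<j}|\xi_{ij}|\int_{\Sigma_{ij}}f_{ij}^2\,m.$$

This is the usual second variation of semi-discrete transport (cf. de Gournay et al., 2019), and it can be checked directly. Keeping the cells fixed gives every term except $Q$. The wall $\Sigma_{ij}$ moves a normal distance $|tf_{ij}|+O(t^2)$. Integrating the gain across the swept layer gives $t^2|\xi_{ij}|f_{ij}^2m/2+o(t^2)$ per unit area, since $m$ is continuous. The set where three affine functions are within $O(t)$ of each other has volume $O(t^2)$ and contributes $O(|t|^3)$.

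Choose $c'$ to minimize $Q$. The first-order conditions say that the flux $f$ is *balanced*: $\sum_j\int_{\Sigma_{ij}}f_{ij}m=0$ for every $i$. Consequently,

$$Q=\sum_{i<j}\int_{\Sigma_{ij}}(\xi_{ij}\cdot By)f_{ij}\,m.\tag{12}$$

*Realizing the flux by a vector field.* Let $\tilde f_{ij}=-\tilde f_{ji}$ be a balanced flux which is smooth and compactly supported in each wall. Such fluxes approximate $f$ in $L^2(m)$, because a dense subspace remains dense within the kernel of finitely many continuous linear functionals.

Extend the normal field $m\tilde f_{ij}\,\xi_{ij}/|\xi_{ij}|$ constantly along the normal for a short distance, and then cut it off. The divergence of the resulting field is compactly supported inside the cells. By balance, it integrates to zero over each cell. It is therefore the divergence of a smooth field compactly supported inside the cells, which we subtract. After division by $m$, we have a field $v$ as in Proposition 1, with normal component $\tilde f_{ij}$ on $\Sigma_{ij}$.

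The Hessian of $\Psi$ is carried by the walls, and the divergence theorem applies in each cell. Thus

$$\int v^T(D^2\Psi)v\;m=\sum_{i<j}|\xi_{ij}|\int_{\Sigma_{ij}}\tilde f_{ij}^2\,m,\qquad\int\nabla\Psi\cdot Bv\;m=-\sum_{i<j}\int_{\Sigma_{ij}}(\xi_{ij}\cdot By)\tilde f_{ij}\,m.$$

Apply (4) to $-v$ and let $\tilde f\to f$. By (12),

$$2Q\le Q+\int\nabla\Psi\cdot B^2y\;m.$$

The coefficient of $t^2$ in (11) is therefore nonpositive. Adding (11) at $t$ and $-t$ proves concavity.

*Limits.* Since $Y$ is bounded, approximating $\rho$ in $W_1$ gives (i) in general. As $a\to\infty$, the law of $\sqrt{2a}\,Y$ converges in $W_1$ to the standard Gaussian. This gives (ii) for finitely supported $\rho$, and approximating $\rho$ in $W_2$ completes the proof. $\square$

## C From Flows to Couplings

Assume that $X$ has a density $p$ with finite second moments and finite entropy $h(X)$. A *code* is a square-integrable random vector $V\in\mathbb R^d$ which is conditionally independent of $U$ given $X$.

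For unrestricted flows, call $V$ *admissible* if $h(V)$ is finite, and put

$$L(V,\theta)=I(X;U)-h(V)-\mathbb E\log q_\theta(V|U).\tag{13}$$

For incompressible flows, call $V$ admissible if it is drawn from $X$ by a Markov kernel which preserves Lebesgue measure. In this case define its loss by (13) with $h(X)$ in place of $h(V)$. In both cases the loss is convex under random mixing of codes.

We use the entropy inequality

$$\mathbb E_P\,\psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\,e^\psi.\tag{14}$$

It shows that a bound on $L(g,\theta)$ bounds $\mathbb E|g(X)|^2$, locally uniformly in $\theta$. For a flow of finite loss, $g(X)$ is therefore admissible and (13) agrees with (1). It also follows that $L(g,\cdot)$ is locally Lipschitz, uniformly over flows of bounded loss. In particular $F$ is continuous.

We also use the following theorem of Brenier & Gangbo (2003). *Let $\mathcal Q$ be a cube in dimension $d\ge2$. Every measure on $\mathcal Q\times\mathcal Q$ with both marginals Lebesgue is a weak limit of the graph measures of smooth, volume-preserving diffeomorphisms which equal the identity near $\partial\mathcal Q$.*

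**Lemma 1.** *For every admissible $V$ there are flows $g_k$ of the given type such that $(X,g_k(X))\to(X,V)$ in distribution, $\mathbb E|g_k(X)|^2\to\mathbb E|V|^2$, and $\limsup_kL(g_k,\theta)\le L(V,\theta)$. In the incompressible case each $g_k$ can be taken to be the identity outside a bounded set. Hence $F(\theta)=\inf_VL(V,\theta)$.*

**Proof:** The marginal of $X$ is fixed, so measurable functions of $X$ may be approximated by continuous ones in all expectations. The first two conclusions therefore imply convergence of the last term in (13). They also imply

$$\mathbb E[\psi(X)\cdot g_k(X)]\to\mathbb E[\psi(X)\cdot V]\qquad\text{for all }\psi\in L^2(p).\tag{15}$$

It remains to establish these two conclusions and, in the unrestricted case, $\liminf h(g_k(X))\ge h(V)$. We approximate in stages and take a diagonal sequence.

*Incompressible flows.* Take a large centred cube $\mathcal Q$, and keep the kernel on pairs in $\mathcal Q\times\mathcal Q$. The unused parts of the two Lebesgue marginals on $\mathcal Q$ have equal mass, and we couple them arbitrarily. Outside $\mathcal Q$ use the identity.

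The new code $V'$ equals $V$ unless $X$ or $V$ leaves $\mathcal Q$, and $|V'|\le|X|+\sqrt d\,|V|$. So $V'\to V$ in $L^2$ as the cube grows. Now apply the theorem of Brenier and Gangbo on $\mathcal Q$. Weak convergence persists after weighting the fixed first marginal by $p$.

*Unrestricted flows.* First replace $V$ by $V1_{\{|V|\le R\}}+sN$, with $N$ an independent standard Gaussian. We have $h(V+sN)\ge h(V)$. Also $h(V'+sN)=I(V';V'+sN)+h(sN)$ is lower semicontinuous in the law of $V'$. Letting $R\to\infty$ and then $s\to0$, we may therefore assume that $V$ is a bounded vector plus Gaussian noise. Its density $\nu$ is then smooth and positive, satisfies $|\log\nu(v)|\le C(1+|v|^2)$, and has a finite square-exponential moment.

Next choose smooth positive densities $p_k$ with $\mathrm{KL}(p\|p_k)\to0$. One can take $(1-\alpha)\,p*N(0,s^2I)+\alpha N(0,I)$. Its negative logarithm is at most $|x|^2/2+C_\alpha$, so Fatou's lemma bounds the limiting divergence as $s\to0$ by $-\log(1-\alpha)$. By Pinsker's inequality there are $X_k\sim p_k$ with $P(X_k\ne X)\to0$.

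Successive conditional distribution functions give diffeomorphisms $T_k,T:\mathbb R^d\to(0,1)^d$ which carry $p_k$ and $\nu$ to the uniform distribution. Approximate the law of $(T_k(X_k),T(V))$ by a volume-preserving diffeomorphism $S_k$, and put $g_k=T^{-1}\circ S_k\circ T_k$. If the approximations are close enough, then $(X,g_k(X))\to(X,V)$ in distribution.

The flow $g_k$ carries $p_k$ to $\nu$, so

$$\mathrm{KL}(\operatorname{law}g_k(X)\,\|\,\nu)=\mathrm{KL}(p\|p_k)\to0.$$

Applying (14) to a small multiple of $|v|^21_{\{|v|>R\}}$ shows that $|g_k(X)|^2$ is uniformly integrable. The second moments therefore converge, and

$$h(g_k(X))=-\mathrm{KL}(p\|p_k)-\mathbb E\log\nu(g_k(X))\to h(V).\qquad\square$$

## D Proof of Hidden Convexity

Rigid motions of the means can be absorbed into the flow. We may thus set $\mu_M=0$ and regard $\mu$ as an $(M-1)\times d$ matrix, on which $F$ depends only through $G=\mu\mu^T$. This matrix is related to the squared distances by a linear bijection. It ranges over the whole positive semidefinite cone, since $d\ge M-1$.

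### D.1 Part (i) for Incompressible Flows

Here

$$F(\mu,\sigma)=-h(X|U)+\frac d2\log(2\pi\sigma^2)+\frac{W(G)}{2\sigma^2},\qquad W(G)=\inf_V\mathbb E|V-\mu_U|^2.\tag{16}$$

We show that $W$ is a limit of convex functions, by replacing the latent space with a large sphere.

Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, and consider the sphere of radius $R$ centred at $Re_{d+1}$. Let $B_R\subset\mathbb R^d$ be the centred ball whose volume equals the area of this sphere. Let $\phi_R$ be the radial, measure-preserving map from $B_R$ to the sphere which fixes the origin. Then

$$|\phi_R(v)|\ge|v|,\qquad|\phi_R(v)-v|\le C|v|^2/R\le C'|v|.\tag{17}$$

For the first bound, note that at chordal distance $\ell$ from the origin the spherical area element is the flat one multiplied by $(1-\ell^2/4R^2)^{(d-2)/2}\le1$. The second follows by scaling from $\phi_1(v)=v+O(|v|^2)$.

Define

$$W_R=\inf\mathbb E\big[|\phi_R(V)-\mu_U|^2\,;\,X\in B_R\big],$$

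where the infimum is over kernels preserving Lebesgue measure on $B_R$. Write $\phi_R(V)=R(\omega+e_{d+1})$, so that $|\phi_R(V)|^2=2R^2(1+\omega_{d+1})$. The kernels correspond to couplings of a uniform $x\in B_R$ with a uniform $\omega$ on the unit sphere.

The first $M$ coordinates of $\omega$ have the density in Theorem 3(i), with $k=M$ and $a=(d-M-1)/2>0$. If $Y$ has this density, then $(\mu_1\cdot\omega,\dots,\mu_{M-1}\cdot\omega,\omega_{d+1})$ has the law of $\operatorname{diag}(G,1)^{1/2}Y$.

Let $p(x,u)$ be the joint data density. Let $\rho$ be the law of $(p(x,1),\dots,p(x,M-1),-Rp(x))$ for uniform $x\in B_R$, which has a finite first moment. Expanding the square gives

$$W_R=2R^2P(X\in B_R)+\sum_{u<M}P(U=u,X\in B_R)\,G_{uu}-2R\,|B_R|\,S_\rho\big(\operatorname{diag}(G,1)\big).$$

By Theorem 3(i), $W_R$ is convex in $G$.

It remains to show $W_R\to W$. By Lemma 1, the infimum $W$ is approached by flows which are the identity outside a bounded set. Using these in $W_R$, dominated convergence and (17) give $\limsup W_R\le W$.

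Conversely, nearly optimal kernels for $W_R$ have bounded $\mathbb E[|V|^2;X\in B_R]$, by (17). The same bounds give

$$|V-\mu_U|^2\le|\phi_R(V)-\mu_U|^2+C|V|^2/R.$$

Extending these kernels by the identity outside $B_R$ shows $W\le W_R+o(1)$. Hence $W$ is convex.

### D.2 Part (i) for Unrestricted Flows

Absorb $\sigma$ into the flow, and let $\eta=(p(u|X))_{u<M}$. By Lemma 1,

$$F=I(X;U)+\frac12\sum_{u<M}\pi_uG_{uu}-K(G),\qquad K(G)=\sup_V\big\{\mathbb E[\eta\cdot\mu V]-\mathrm{KL}(\operatorname{law}V\,\|\,N(0,I))\big\}.$$

We must show that $K$ is concave. Nearly optimal $V$ have bounded second moments, by (14). So $K$ is continuous in $\mu$ and under uniform approximation of $\eta$. We may therefore assume that $G\succ0$ and that $\eta$ takes finitely many values $\xi_i$, with probabilities $\rho_i>0$.

With $Y_G\sim N(0,G)$ and $\Psi_c$ as in (10), we have

$$K(G)=\min_c\Big\{\log\mathbb E\,e^{\Psi_c(Y_G)}+\sum_i\rho_ic_i\Big\}.\tag{18}$$

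The inequality $\le$ follows from $\xi_i\cdot y\le\Psi_c(y)+c_i$ and (14). For equality, take a minimizing $c$, which exists because the objective is coercive modulo constants. Give $V$ the density proportional to $\exp(\Psi_c(\mu v)-|v|^2/2)$. Optimality of $c$ says that index $i$ attains the maximum in $\Psi_c(\mu V)$ with probability $\rho_i$. Coupling that event with $\{\eta=\xi_i\}$ gives equality.

Now let $\varphi$ be the standard normal density, and put $\alpha=\varphi(R)/R$ for $R\ge1$. Define $\rho^R$ on $\mathbb R^M$ by giving mass $\alpha\rho_i$ to $(\xi_i,R)$ and mass $1-\alpha$ to the origin. In the Gaussian version of (10), normalize the constant of the origin to zero and write the other constants as $c_i+R^2$. Integrating out the last Gaussian coordinate gives

$$\frac1\alpha S_{\rho^R}\big(\operatorname{diag}(G,1)\big)-R^2=\min_c\Big\{\mathbb E\,\psi_R(\Psi_c(Y_G))+\sum_i\rho_ic_i\Big\},$$

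$$\psi_R(t)=\int_{\mathbb R}(t+s)_+\,e^{-s-s^2/(2R^2)}\,ds.$$

The left side is concave in $G$ by Theorem 3(ii). As $R\to\infty$, $\psi_R(t)$ increases to $e^t$. The objectives on the right are continuous, coercive and increasing in $R$, so their minima converge to

$$\min_c\Big\{\mathbb E\,e^{\Psi_c(Y_G)}+\sum_i\rho_ic_i\Big\}=1+K(G).$$

The last equality follows from (18) by optimizing over a common shift of the $c_i$. Thus $K$ is concave.

### D.3 Parts (ii) and (iii)

Since $d\ge M-1$, we can write $\mu=G^{1/2}O$, where $O$ has orthonormal rows. For any other $\mu'$ with Gram matrix $G'$, the path

$$\mu_t=\big((1-t)G+tG'\big)^{1/2}O$$

is continuous and starts at $\mu$. By (i), $F(\mu_t,\sigma)$ is convex in $t$ and ends at $F(\mu',\sigma)$. A local minimum is therefore global for its value of $\sigma$.

For unrestricted flows, $\sigma$ is redundant. For incompressible flows, the best $\mu$ in (16) does not depend on $\sigma$, and the only critical point in $\sigma$ is the minimum at $\sigma^2=W/d$. Here $\inf W>0$, since $F\ge0$. This proves (ii).

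For (iii), choose $\mu'$ nearly optimal, stop the path where $F$ is smallest, and then move $\sigma$ to its optimum if the flows are incompressible. This gives a continuous path of parameters along which $F$ does not increase, ending within $\delta/2$ of $\inf F$.

Next fix $\theta$, and let $g,g'$ be flows with $L(g',\theta)<L(g,\theta)$. Consider the code which equals $g'(X)$ with probability $t$ and $g(X)$ otherwise. Convexity of the loss, Lemma 1 and (15) give a flow $g''$ with

$$L(g'',\theta)\le L(g,\theta)-\tfrac t2\big(L(g,\theta)-L(g',\theta)\big),\qquad\mathbb E|g''(X)-g(X)|^2\le2t\,\mathbb E|g'(X)-g(X)|^2.$$

Second moments stay bounded while the loss decreases. Repeating this with a fixed small $t$ and a nearly optimal $g'$ brings the loss below $F(\theta)+\delta/2$ in finitely many steps of size at most $\delta$.

Finally, alternate this procedure with steps along the parameter path, chosen so short that each has length at most $\delta$ and raises the loss by at most $\delta/2$. The uniform Lipschitz bound in Appendix C shows that finitely many steps suffice. This proves Theorem 1. $\square$

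## E Proofs for Data Generated by the Model

Composing every flow with $f$ leaves $F$ unchanged, so we take $X=(Z,\varepsilon)$. Then $\min F=0$.

### E.1 Parameters with Small Loss

Fix a set $C$ of classes and a reference class in it. Write $\theta^C$ for the standardized fitted parameters of these classes, and $\theta_*^C$ for the standardized true parameters, including the noise coordinates.

Let $\mathcal Z_C$ be the following compact set. For class-dependent variances, with $C$ satisfying the rank condition, it is the orbit of $\theta_*^C$ under signed permutations. If both the true and the fitted variances are shared, it is the orbit under $O(d)$.

**Lemma 2.** *If the divergences in (1) for $u\in C$ are bounded, then $\theta^C$ stays in a compact set of parameters. If they tend to zero, then $\operatorname{dist}(\theta^C,\mathcal Z_C)\to0$.*

**Proof:** Let $P_u$ and $Q_u$ be the true and fitted class distributions in data space. For any event $E$,

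$$P_u(E)\log\frac1{Q_u(E)}\le\mathrm{KL}(P_u\|Q_u)+\log2.$$

Any two true classes overlap, so $P_u(E)+P_v(E^c)$ is bounded away from zero over all $E$. The same therefore holds for $Q_u(E)+Q_v(E^c)$. Two Gaussians whose overlap is bounded below have bounded variance ratios and bounded standardized mean differences. This proves the first claim.

For the second, use the Hellinger transform

$$H(\alpha)=\int\prod_{u\in C}q_u^{\alpha_u},\qquad\alpha_u>0,\quad\sum_u\alpha_u=1.$$

It is invariant under flows, and by Hölder's inequality it is continuous under $L^1$ convergence of the densities. Every limit point of $\theta^C$ thus has the same transform as $\theta_*^C$.

Define the linear forms $a_j(\alpha)=\sum_u\alpha_u\sigma_{ju}^{-2}$ and $b_j(\alpha)=\sum_u\alpha_u\mu_{ju}\sigma_{ju}^{-2}$. For positive $\alpha$ with sum $|\alpha|$, Gaussian integration gives

$$|\alpha|\log H\Big(\frac\alpha{|\alpha|}\Big)=\sum_{j=1}^d\Big(-\frac{|\alpha|}2\log\frac{a_j}{|\alpha|}+\frac{b_j^2}{2a_j}\Big)+\text{a linear form}.\tag{19}$$

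Mark the forms of the limit point by primes, and leave those of the truth unmarked. By (19), $\log\prod_j(a'_j/a_j)$ is a rational function. This forces $\prod_j(a'_j/a_j)$ to be constant, since along any line the derivative of a rational function has no residues. By unique factorization and standardization, $a'_j=a_j$ after a permutation.

Group the coordinates into blocks with the same form $a$. Comparing poles in (19) shows that $\sum b_j^2=\sum b_j'^2$ on $\ker a$ within each block. The vectors of forms in that block therefore satisfy $b'=Ob+\gamma a$, with $O$ orthogonal and $\gamma$ a constant vector. Evaluating at the reference class gives $\gamma=0$.

With a shared variance there is one block, and we are done. Under the rank condition, each source forms its own block, and the noise coordinates form a block with $b=0$. The limit point is then a signed permutation of the truth. $\square$

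### E.2 Proof of Corollary 1

By Theorem 1, a local minimum has $F(\theta)=0$. Lemma 2 supplies the embedding $J$.

If $L(g_k,\theta)\to0$, the fitted class densities converge in $L^1$. Their log-likelihood ratios therefore converge in probability, which gives

$$\sigma^{-2}(\mu_u-\mu_M)\cdot(g_k(X)-\mu_M)\to(m_u-m_M)\cdot(Z-m_M)$$

for every $u$. Since the vectors $m_u-m_M$ span $\mathbb R^n$, the claim follows. $\square$

### E.3 Proof of Theorem 2

Write $\theta^b$ and $\mathcal Z_b$ for the objects above with $C=C_b$. Changing $\Delta$ only translates the data of a group, so Lemma 2 applies to each group uniformly in $\Delta$.

Choose a connected component $\mathcal Z_b^0$ of each $\mathcal Z_b$ as follows.

- In (a), take the point given by $j_b$ and the signs $\epsilon_{bi}$. Different choices give different points. Indeed, the rank condition makes the standardized variances of the sources distinct, nonconstant functions of the class, and no source has all standardized means equal to zero.
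- In (b), each $\mathcal Z_b$ has two components, distinguished by the orientation of the simplex of means. Keep the true orientation in the first group and reverse it in the second.

*The barrier.* Let $\delta>0$ be less than half the distance between any two components of any $\mathcal Z_b$. Define

$$\mathcal N=\{\theta:\operatorname{dist}(\theta^b,\mathcal Z_b^0)\le\delta\text{ for all }b\}.$$

On the boundary of $\mathcal N$, some $\theta^b$ is at distance $\delta$ from $\mathcal Z_b$. By Lemma 2, $F\ge c$ there, for a constant $c>0$ independent of $\Delta$.

*A point below the barrier.* Choose a signed permutation in (a), or an orthogonal matrix in (b), denoted $O_b$, which sends $\theta_*^b$ into $\mathcal Z_b^0$. Regard the $t_b$ as vectors in $\mathbb R^d$, and let

$$R_b(x)=\Delta t_b+O_b(x-\Delta t_b).$$

Define $\theta^\circ\in\mathcal N$ by applying $R_b$ to the true distributions of the classes in group $b$.

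Take disjoint balls around the points $\Delta t_b$, with a common radius proportional to $\Delta$. Let $V=R_b(X)$ on ball $b$, and $V=X$ elsewhere. This map preserves Lebesgue measure. For $u\in C_b$, the function $\log p(X|u)-\log q_{\theta^\circ}(V|u)$ vanishes on ball $b$ and is $O(1+|X-\Delta t_b|^2)$ outside it. Its expectation under class $u$ tends to zero as $\Delta\to\infty$.

By Lemma 1, $F(\theta^\circ)\to0$ for incompressible flows, and hence also for unrestricted flows.

*The local minimum.* Fix $\Delta$. Both $F$ and $\mathcal N$ are invariant under common translations and those positive coordinate scalings which preserve the model and the flow type. By Lemma 2, applied to all classes, the standardized parameters stay in a compact set on each sublevel set of $F$.

For incompressible flows we must also control the overall scale $\beta=\sum_j\log\sigma_{ju}$ of one class $u$. Let $h_u=h(X|U=u)$. The maximum-entropy property of the Gaussian bounds the divergence of that class from below by

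$$-h_u+\beta+\frac d2\log2\pi+\frac d{4\pi e}\,e^{2(h_u-\beta)/d},$$

which tends to infinity as $|\beta|\to\infty$.

The sublevel sets of $F$ are thus compact modulo these invariances. Since $F$ is continuous and $\mathcal N$ is closed, $F$ attains its minimum over $\mathcal N$ at some $\theta_\Delta$. For large $\Delta$ we have $F(\theta_\Delta)\le F(\theta^\circ)<c$. So $\theta_\Delta$ is interior to $\mathcal N$ and is a local minimum of $F$.

*It is not global.* If $F(\theta)=0$, Lemma 2 applied to all classes shows that a single signed permutation, or a single orthogonal map, relates $\theta$ to the truth in every group. Our choice of components excludes this for $\theta\in\mathcal N$. Hence $F(\theta_\Delta)>0$, and every path to a global minimum crosses $\partial\mathcal N$, where $F\ge c$.

*The sources are split.* In (a), Lemma 2 shows that $\theta_\Delta^b$ converges to the point $\mathcal Z_b^0$. Suppose $L(g_\Delta,\theta_\Delta)\to0$. On group $b$, let $w$ and $z$ be the standardized fitted and true latent vectors. Both are tight, and the fitted and true log-likelihood ratios between classes of the group differ by $o(1)$ in probability.

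Put $\tilde w_i=\epsilon_{bi}w_{j_b(i)}$, and let $\bar m_{iu},\bar s_{iu}$ be the standardized true parameters. For every $u\in C_b$, it follows that

$$\sum_{i=1}^n\Big[\bar m_{iu}\bar s_{iu}^{-2}(\tilde w_i-z_i)-\tfrac12(\bar s_{iu}^{-2}-1)(\tilde w_i^2-z_i^2)\Big]\to0$$

in probability. By the rank condition, the coefficient vectors span $\mathbb R^{2n}$. Therefore $\tilde w_i-z_i\to0$ in probability for every $i$. $\square$
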